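# Stability and Divergence in Mean-Field Online Bayesian Learning without Stationary Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns online Bayesian learning with a factorized Gaussian posterior, the scheme behind TrueSkill, online elastic weight consolidation, and variational continual learning. We show that persistent excitation does not make these methods consistent. TrueSkill ratings can diverge in team games, and the two continual learning methods can diverge almost surely in linear regression with data arbitrarily close to i.i.d. In contrast, for head-to-head games we prove that the ratings are bounded under every adaptive matchmaking rule, and we find the exact connectivity condition for consistency. For general features, we give three conditions on the sampling, each of which restores consistency.

## 1 Introduction

We consider online Bayesian algorithms that keep one mean and one variance for each coordinate of an unknown vector $\theta\in\mathbb R^d$. In round $n\ge0$, such an algorithm receives a feature vector $x_n$ and a noisy, possibly censored, measurement of $x_n\cdot\theta$. It applies Bayes' rule and replaces the result by a product of Gaussians. The means $\mu_n(i)$ and precisions $\lambda_n(i)$ then evolve as
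$$
\mu_{n+1}(i)=\mu_n(i)+\frac{x_n(i)}{\lambda_n(i)}\,g_{n+1},\qquad \lambda_{n+1}(i)=\lambda_n(i)+x_n(i)^2\,\kappa_{n+1}(i),\tag{1}
$$
where $g_{n+1}$ is a scalar innovation and $\kappa_{n+1}(i)\ge0$. Only the coordinates present in $x_n$ move, each with a stepsize determined by its own history. Instances include the TrueSkill rating system [1], the AdPredictor click model [2], and, for linear regression, online elastic weight consolidation (EWC) [3, 4] and variational continual learning (VCL) [5].

In these applications the *schedule* $\{x_n\}$ is rarely stationary. A rating system chooses matches from its own ratings, and a continual learner faces changing tasks. For the exact posterior in a linear model this causes no difficulty. By Lai and Wei [6], its mean is consistent under any adaptive schedule that is *persistently exciting*, meaning that information accumulates at a linear rate in every direction. We ask whether the factorized algorithms share this property.

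Existing theory does not answer this question. Opper [7] derived the asymptotic efficiency of Gaussian moment matching on the assumption that it converges. Chen and Ryzhov [8], the closest work, describe the consistency of approximate Bayesian estimators as a largely open problem. They prove it for several models by treating the update as stochastic approximation with a bias term. Lee, Choi, and Chae [9] obtain a Bernstein–von Mises theorem for full covariance matrices, independent data, and large mini-batches. Olesker-Taylor and Zanetti [10] analyze capped Elo ratings under i.i.d. matches, and Evron et al. [11] show that Fisher-weighted regularization need not prevent forgetting in separable classification. We know of no earlier result that decides whether persistent excitation suffices for (1), or that covers a population of players under arbitrary matchmaking.

Our main result is that persistent excitation does not suffice, even for boundedness. In a league of six players with a fixed schedule of singles and doubles matches, TrueSkill ratings grow polynomially with probability as close to one as desired (Theorem 4). In three-dimensional linear regression, an arbitrarily small fluctuation in the sampling probabilities can make EWC and VCL diverge almost surely (Theorem 5).

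We also identify when the algorithms are reliable. In head-to-head games the ratings are bounded under every schedule (Theorem 1). If each player takes part in a positive fraction of the games, the ratings converge, and consistency is governed by the connectivity of an explicit graph (Theorem 2). For general features, persistent excitation gives consistency under any of three balance conditions (Theorem 3). All results concern the unprojected algorithms and arbitrary initial beliefs.

Section 2 gives the framework, the theorems, and a basic estimate. Sections 3, 4, and 5 treat stability, convergence, and divergence, respectively, and Section 6 discusses what remains open. The Appendix checks our conditions for the algorithms named above.

## 2 Learning Framework, Main Results, and Preliminary Analysis

Let $\mathcal X\subset\mathbb R^d$ be a finite set of feature vectors, with every coordinate nonzero in at least one of them. Let $\Pi$ be the orthogonal projection onto $\mathcal V=\operatorname{span}\mathcal X$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1_i$ for the $i$th unit vector, $\mathbf 1_S=\sum_{i\in S}\mathbf 1_i$, and $\mathbf 1$ for the vector of ones.

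The initial values $\mu_0\in\mathbb R^d$ and $\lambda_0\in(0,\infty)^d$ are deterministic. The variables $\mu_n,\lambda_n$, and $x_n\in\mathcal X$ are adapted to a filtration $\{\mathcal F_n\}$. The response in round $n$ is
$$Z_{n+1}=x_n\cdot\theta+\beta_{x_n}\xi_{n+1},$$
where the constants $\beta_x>0$ are known and $\xi_{n+1}$ is standard normal and independent of $\mathcal F_n$. Put
$$
e_n=\mu_n-\theta,\qquad u_n=x_n\cdot e_n,\qquad s_n=\sum_i \frac{x_n(i)^2}{\lambda_n(i)},\qquad \sigma_n^2=\beta_{x_n}^2+s_n .
$$
We study three versions of (1).

**Rule I (moment matching, censored responses).** For each $x$, a finite nonempty set of thresholds divides $\mathbb R$ into intervals. The learner sees the interval $Y$ containing $Z_{n+1}$. With $\tilde Z\sim N(x_n\cdot\mu_n,\sigma_n^2)$, matching the posterior's marginal means and variances gives
$$
g_{n+1}=\frac{\mathbb E[\tilde Z\mid \tilde Z\in Y]-x_n\cdot\mu_n}{\sigma_n^2},\qquad
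\kappa_{n+1}(i)=\frac{w}{\sigma_n^2-w\,x_n(i)^2/\lambda_n(i)},\qquad
w=1-\frac{\operatorname{Var}(\tilde Z\mid\tilde Z\in Y)}{\sigma_n^2}.
$$
Two-team TrueSkill with static skills is the case $x=\mathbf 1_S-\mathbf 1_{S'}$ for teams $S,S'$, with one threshold, or two if draws are allowed. Static AdPredictor has $x\in\{0,1\}^d$ and one threshold.

**Rule II (moment matching, exact responses).** The learner sees $Z_{n+1}$. Then $g_{n+1}=(Z_{n+1}-x_n\cdot\mu_n)/\sigma_n^2$, and $\kappa_{n+1}$ is as above with $w=1$.

**Rule III (EWC and VCL).** Here $g_{n+1}$ is as in Rule II and $\kappa_{n+1}(i)=\beta_{x_n}^{-2}$. Thus $\mu_{n+1}$ minimizes $\beta_{x_n}^{-2}(Z_{n+1}-x_n\cdot\mu)^2+\sum_i\lambda_n(i)(\mu(i)-\mu_n(i))^2$, and $\lambda_n$ accumulates the diagonal of the Fisher information. This is also the mean-field variational update.

We call a sample path *consistent* if $x\cdot\mu_n\to x\cdot\theta$ for all $x\in\mathcal X$. The next two assumptions, with constants $0<a\le K$, are in force throughout.

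**Assumption 1** (Conditions on the innovations). We have $g_{n+1}=-f_{x_n}(u_n)+M_{n+1}+\varepsilon_n$, where:

- (i) $f_x(0)=0$ and $a\le (f_x(u)-f_x(v))/(u-v)\le K$ for $u\ne v$;
- (ii) $M_{n+1}$ is $\mathcal F_{n+1}$-measurable, $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, and $\mathbb E[M_{n+1}^2\mid\mathcal F_n]\le K^2(1+|u_n|)^2$;
- (iii) $|\varepsilon_n|\le Ks_n(1+|u_n|)$.

**Assumption 2** (Conditions on the precision increments). Each $\kappa_{n+1}(i)$ is $\mathcal F_{n+1}$-measurable, $0\le\kappa_{n+1}(i)\le K$, and $\mathbb E[\kappa_{n+1}(i)\mid\mathcal F_n]\ge a$.

**Proposition 1.** *Rules I–III satisfy Assumptions 1 and 2. The constants do not depend on the schedule and are uniform over compact sets of $\theta$.*

The following assumption is imposed only where stated.

**Assumption 3** (Persistent excitation). Almost surely, there is $\Delta>0$ such that for all large $n$ and all $v\in\mathcal V$, $\sum_{k<n}(x_k\cdot v)^2\ge\Delta n|v|^2$.

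**Remark 1** (Relation to stochastic approximation).
(a) Reading an approximate Bayesian update as biased stochastic approximation is the approach of [8]. Assumption 1(ii)–(iii) has the form of the noise conditions in the asynchronous stability theorem of Yu, Wan, and Sutton [12].

(b) That theorem, like the results of Borkar [13] and Borkar and Meyn [14], requires a fixed mean update function and balanced updates. In (1) the mean update depends on the chosen feature vector, and the data generate the stepsizes. Theorems 1 and 2 require no convergence of update frequencies.

### 2.1 Stability, Convergence, and Divergence Theorems

Let $\nu_n(i)=\#\{k<n:x_k(i)\neq0\}$. The *head-to-head case* is $\mathcal X=\{\mathbf 1_i-\mathbf 1_j:i<j\}$. The schedule need not use every pair.

**Theorem 1** (Stability in head-to-head games). *In the head-to-head case, $\{\mu_n\}$ is bounded a.s. under every adapted schedule.*

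Let $G$ be the graph on the players in which $\{i,j\}$ is an edge if and only if
$$\sum_{n:\ i\text{ meets }j\text{ in round }n}\frac1{n+1}=\infty .$$

**Theorem 2** (Convergence in head-to-head games). *In the head-to-head case, suppose that $\liminf_n\nu_n(i)/n>0$ a.s. for all $i$.*

- *(i) Almost surely, $\mu_n$ converges, and $\lim_n\mu_n-\theta$ is constant on each component of $G$.*
- *(ii) Under a deterministic schedule, each of Rules I–III is a.s. consistent for every $\theta$ if and only if $G$ is connected.*

For general features, let $p_n(x)=\#\{k<n:x_k=x\}/n$.

**Theorem 3** (Convergence under balanced schedules). *Let Assumption 3 and one of the following conditions hold a.s.*

- *(a) $p_{\lfloor tn\rfloor}(x)-p_n(x)\to0$ for all $x\in\mathcal X$ and $t\in(0,1)$.*
- *(b) $\lambda_{\lfloor tn\rfloor}(i)/\lambda_n(i)-\lambda_{\lfloor tn\rfloor}(j)/\lambda_n(j)\to0$ for all $i,j$ and $t\in(0,1)$.*
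- *(c) Given the past, $x_n=x$ with probability $q_x(x\cdot\mu_n)/\sum_{y\in\mathcal X}q_y(y\cdot\mu_n)+o(1)$, where each $q_x$ is continuous and positive, with finite positive limits at $\pm\infty$.*

*Then, almost surely, $\mu_n$ converges and $|\Pi(\mu_n-\theta)|=O(n^{-\gamma})$ for some path-dependent $\gamma>0$.*

Condition (a) holds whenever the empirical frequencies converge. Condition (b) involves only the variances that the algorithm reports. Condition (c) covers team matchmaking that favors evenly matched games while keeping some exploration.

**Theorem 4** (Divergence in team games). *Consider any of Rules I–III with six players and the seven singles and doubles matches specified in Section 5.1. Let $\theta$ be drawn from a distribution with a density, and let $\eta>0$. There are a deterministic schedule and $\gamma>0$ such that $\liminf_np_n(x)>0$ for all $x\in\mathcal X$ and, with probability at least $1-\eta$,*
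$$\max_i\mu_n(i)-\min_i\mu_n(i)\ge n^\gamma\quad\text{for all large }n.$$

These matches span $\mathbf 1^\perp$, so Assumption 3 holds and the data identify all skill differences. The distribution of $\theta$ may be the algorithm's own prior.

**Theorem 5** (Divergence under nearly i.i.d. sampling). *Let $d=3$ and $\beta_x=1$. With indices modulo $3$, put*
$$x^j=\exp(-h/2)\,\mathbf 1_j-\exp(h/2)\,\mathbf 1_{j+1},\qquad q_j(t)=\tfrac13\big(1+\delta\cos(t+2\pi j/3)\big).$$
*Draw the $x_n$ independently of each other and of the noise, with $\mathbb P(x_n=x^j)=q_j(\log(n+1))$. For every sufficiently small $\delta>0$ there is $h_0>0$ with the following property. If $0<h<h_0$, then for some $\gamma>0$ and all $\theta,\mu_0,\lambda_0$, Rules II and III satisfy $|\mu_n|\ge n^\gamma$ for all large $n$, a.s.*

This example is consistent when $h=0$, by Theorem 2, and when $\delta=0$, by Theorem 3. Divergent instances therefore lie arbitrarily close to an instance covered by both theorems.

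### 2.2 Preliminary Analysis

The letters $c,C$ denote positive constants that may change from line to line. Write $f_{x_k}(u_k)=a_ku_k$ with $a_k\in[a,K]$, and let $\Lambda_k=\operatorname{diag}(\lambda_k)$. Then
$$
e_{k+1}=W_ke_k+\omega_k,\qquad W_k=I-a_k\Lambda_k^{-1}x_kx_k^\top,\qquad \omega_k=(M_{k+1}+\varepsilon_k)\Lambda_k^{-1}x_k.\tag{2}
$$
Let $\|v\|$ be either $\|v\|_\infty$ or $|\Pi v|$, and put $r_n=1+\max_{k\le n}\|e_k\|$. In both cases $1+|u_k|\le Cr_k$.

We use Abel's inequality in the following form. If every sum of consecutive terms of a finite sequence $(y_k)$ is at most $A$ in absolute value, and $(b_k)$ is nonnegative and monotone, then $|\sum b_ky_k|\le A\max b_k$.

The next lemma controls the noise before boundedness is known. Its proof rescales the noise by a running bound, as in Tsitsiklis [15], and stops the rescaled process when a bound on the random stepsizes fails, as in [12].

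**Lemma 1.** *There are $c_1,c_2>0$, depending only on $\mathcal X,\lambda_0,a,K$, with the following property. For each $\eta>0$ there is $B\ge1$, depending only on these quantities and $\eta$, such that with probability at least $1-\eta$, for all $i$ and $m\le n$,*
$$
\frac{1+\nu_n(i)}B\le\lambda_n(i)\le c_2(1+\nu_n(i)),\qquad \lambda_n(i)\ge c_1(1+\nu_n(i))\ \text{ if }\nu_n(i)\ge B,\tag{3}
$$
$$
\Big|\sum_{k=m}^{n-1}\omega_k(i)\Big|\le B\,r_n\,(1+\nu_m(i))^{-1/4}.\tag{4}
$$

*Proof.* The upper bound in (3) follows from $\kappa\le K$. For the lower bounds, let
$$S_n=\sum_{k<n:\ x_k(i)\ne0}\big(\mathbb E[\kappa_{k+1}(i)\mid\mathcal F_k]-\kappa_{k+1}(i)\big).$$
With $t=4a/K^2$, Hoeffding's lemma shows that $\exp(t(S_n-a\nu_n(i)/2))$ is a supermartingale. By the maximal inequality, there is a constant $b$ such that, with probability at least $1-\eta/2$, $S_n\le a\nu_n(i)/2+b$ for all $n$ and $i$. On this event,
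$$\lambda_n(i)\ge\lambda_0(i)+x_{\min}^2\,(a\nu_n(i)/2-b)^+,$$
where $x_{\min}$ is the least nonzero value of $|x(i)|$. This gives (3) with $c_1=ax_{\min}^2/8$ and some constant $B_0$ in place of $B$.

Let $\tau$ be the first $n$ at which $\lambda_n(j)<(1+\nu_n(j))/B_0$ for some $j$. The martingale
$$\sum_{k<n\wedge\tau}(1+\nu_k(i))^{1/4}\,\frac{x_k(i)M_{k+1}}{r_k\lambda_k(i)}$$
has second moments at most $CB_0^2\sum_{\ell\ge0}(1+\ell)^{-3/2}$. By Doob's inequality, with probability at least $1-\eta/2$ it is bounded by a constant for all $n$ and $i$. On $\{\tau=\infty\}$, apply Abel's inequality first with the weights $(1+\nu_k(i))^{-1/4}$ and then with the weights $r_k$. This proves (4) for the part of $\omega_k$ involving $M_{k+1}$.

The part involving $\varepsilon_k$ is at most
$$CB_0^2\,r_n\sum_j\ \sum_{k\ge m:\ x_k(i)x_k(j)\ne0}\frac1{(1+\nu_k(i))(1+\nu_k(j))}.$$
In term number $\ell=0,1,\dots$ of the inner sum, $\nu_k(i)\ge\nu_m(i)+\ell$ and $\nu_k(j)\ge\ell$. That term is therefore at most $(1+\nu_m(i))^{-1/4}(1+\ell)^{-7/4}$, and (4) follows. ∎

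We call a path *$B$-regular* if it satisfies (3) and (4). Since $\eta$ is arbitrary, almost every path is $B$-regular for some finite $B$.

## 3 Stability Analysis

Section 3.1 proves Theorem 1 by comparing the errors with products of stochastic matrices. Section 3.2 treats the setting of Theorem 3, where these products are replaced by limiting ODEs.

### 3.1 Relating Head-to-Head Ratings to Products of Stochastic Matrices

Take $\|\cdot\|=\|\cdot\|_\infty$. Let $\ell_k$ be the number of earlier meetings of the two players in round $k$. Both of them have $\nu_k\ge\ell_k$. Each integer occurs in $\{\ell_k\}$ at most once per pair of players, so $\underline\ell_m=\min_{k\ge m}\ell_k\to\infty$ under every schedule.

**Lemma 2.** *On a $B$-regular path, suppose that $\underline\ell_m\ge2KB$. Then $W_k$ is a stochastic matrix for $k\ge m$, and*
$$\|e_n-W_{n-1}\cdots W_me_m\|\le CB^2r_n(1+\underline\ell_m)^{-1/4}\qquad(n\ge m),\tag{5}$$
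*where $C$ depends only on $d$ and $K$.*

*Proof.* If $i$ meets $j$ in round $k$, then $W_k$ moves coordinate $i$ toward coordinate $j$ by the fraction $a_k/\lambda_k(i)\le KB/(1+\ell_k)\le1/2$, and similarly for $j$. Hence $W_k$ is stochastic.

Fix $n$ and put $\zeta_k=\sum_{l=k}^{n-1}\omega_l$. By (2),
$$e_{k+1}+\zeta_{k+1}=W_k(e_k+\zeta_k)+(I-W_k)\zeta_k.\tag{6}$$
The last term involves only the two players in round $k$. By (4), its norm is at most $2KB^2r_n(1+\ell_k)^{-5/4}$. Moreover,
$$\sum_{k\ge m}(1+\ell_k)^{-5/4}\le5d^2(1+\underline\ell_m)^{-1/4}.$$
Finally, $\zeta_m(i)=0$ if $i$ does not play in rounds $m,\dots,n-1$. Otherwise, applying (4) from the first such round gives $|\zeta_m(i)|\le Br_n(1+\underline\ell_m)^{-1/4}$. Since $\zeta_n=0$ and stochastic matrices are nonexpansive, iterating (6) proves (5). ∎

*Proof of Theorem 1.* On a $B$-regular path, choose $m$ so large that Lemma 2 applies and the right side of (5) is at most $r_n/2$. Then $\|e_n\|\le\|e_m\|+r_n/2$ for all $n\ge m$. Taking running maxima gives $r_n\le r_m+r_n/2$, so $r_n\le2r_m$. ∎

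### 3.2 Stability of Scaling Limits under Balanced Schedules

Now take $\|v\|=|\Pi v|$, and fix a $B$-regular path on which the hypotheses of Theorem 3 hold. In case (c), we also require the martingale strong law for the indicators of the events $\{x_n=x\}$, which holds a.s. Constants may depend on the path. Assumption 3 with $v=\Pi\mathbf 1_i$ gives $\nu_n(i)\ge cn$ for large $n$, and hence $cn\le\lambda_n(i)\le Cn$.

We use the scaling method of [14]. As in [12], there can be many limiting ODEs, and their decay must be uniform. For $R\ge2$, define
$$\varrho_n=\max\Big\{r_nn^{-1/5},\ \max_{\lfloor n/R\rfloor\le k\le n}|\Pi e_k|\Big\}.$$

**Lemma 3.** *Every sequence of integers $n\to\infty$ has a subsequence along which, uniformly for $t\in[1/R,1]$ and for bounded $u$,*
$$\frac{\Pi e_{\lfloor tn\rfloor}}{\varrho_n}\to z(t),\qquad t\,p_{\lfloor tn\rfloor}(x)\to N_x(t),\qquad\frac{\Lambda_{\lfloor tn\rfloor}}n\to P(t),\qquad\frac{f_x(\varrho_nu)}{\varrho_n}\to\phi_x(u).$$
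*The limits are Lipschitz, $|z|\le1$, $au^2\le u\phi_x(u)\le Ku^2$, and*
$$\dot z=-\Pi P^{-1}\sum_x\dot N_x\,\phi_x(x\cdot z)\,x\quad\text{a.e.}\tag{7}$$
*With constants independent of $R$ and of the subsequence,*
$$ctI\preceq P(t)\preceq CtI,\qquad\sum_xN_x(t)=t,\qquad\sum_xN_x(t)(x\cdot v)^2\ge\Delta t|v|^2\quad(v\in\mathcal V).\tag{8}$$

*Proof.* By (4), the sum of $\omega_k$ over any subinterval of $[\lfloor n/R\rfloor,n]$ is $O(r_nn^{-1/4})=o(\varrho_n)$. On the same range, each drift term $(W_k-I)e_k$ is $O(\varrho_n/n)$. The counts and precisions have bounded increments, and the scaled functions $f_x$ are $K$-Lipschitz. The Arzelà–Ascoli theorem therefore gives the limits, and (8) is inherited from the corresponding discrete bounds.

Sum (2), apply $\Pi$, and divide by $\varrho_n$. The drift from the rounds with $x_k=x$ is a Stieltjes integral against the scaled count of those rounds. Its integrand converges uniformly to the continuous function $-\Pi P^{-1}\phi_x(x\cdot z)x$, and its integrator converges to $N_x$. This gives the integral form of (7). ∎

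**Lemma 4.** *There are $C,\gamma_0>0$, independent of $R$ and of the subsequence, such that $|z(1)|\le CR^{-\gamma_0}$.*

*Proof.* We first show that in cases (a) and (c), equation (7) has the form
$$\dot z=-\rho(t)\,\Pi P^{-1}\nabla L(z),\qquad L(z)=\sum_x\int_0^{x\cdot z}\psi_x(u)\,du,$$
with $\rho\ge c$ and continuous $\psi_x$. In case (a), $N_x(t)=tN_x(1)$, so we take $\rho=1$ and $\psi_x=N_x(1)\phi_x$.

In case (c), pass to a further subsequence along which $\varrho_n$ converges in $[0,\infty]$. Then $q_x(x\cdot\theta+\varrho_nu)$ converges, uniformly on compact subsets of $\mathbb R\setminus\{0\}$, to a function $\hat q_x(u)$ with values in $[\inf q_x,\sup q_x]$. We may also assume that
$$\frac1n\sum_{k<tn}\Big(\sum_yq_y(y\cdot\mu_k)\Big)^{-1}$$
converges to a Lipschitz function of $t$, whose derivative $\rho$ is at least $c$. The strong law gives $\dot N_x=\rho\,\hat q_x(x\cdot z)$ a.e. on the relatively open set $\{t:x\cdot z(t)\neq0\}$. Elsewhere $\phi_x(x\cdot z)=0$. So we take $\psi_x=\hat q_x\phi_x$, with $\psi_x(0)=0$.

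In both cases $c|z|^2\le z\cdot\nabla L(z)\le C|z|^2$ on $\mathcal V$, where case (a) uses (8). Hence $L$ is comparable to $|z|^2$, and $|\nabla L|^2\ge cL$. Since $\nabla L\in\mathcal V$,
$$\frac{d}{dt}L(z)=-\rho\,\nabla L\cdot P^{-1}\nabla L\le-\frac ctL(z).$$
Integrating over $[1/R,1]$ proves the claim.

In case (b), $P(t)=b(t)P(1)$ for a scalar function with $ct\le b(t)\le Ct$. We use a standard excitation argument from adaptive control (cf. [16]). Let $Q$ be the inverse of the positive definite operator $\Pi P(1)^{-1}$ on $\mathcal V$, and put $L(z)=z\cdot Qz$. Then
$$\frac d{dt}L(z)\le-\frac{2a}{b(t)}\sum_x\dot N_x\,(x\cdot z)^2.$$
By (8), there is $R_0>1$ such that $\sum_x(N_x(R_0t)-N_x(t))(x\cdot v)^2\ge t|v|^2$ on $\mathcal V$. For $[t,R_0t]\subset[1/R,1]$, put
$$J=\frac1t\sum_x\int_t^{R_0t}(x\cdot z)^2\,dN_x.$$
On this interval $L$ decreases by at least $cJ$. By (7) and the Cauchy–Schwarz inequality, $z$ stays within $C\sqrt J$ of $z(t)$. Taking $v=z(t)$ therefore gives $|z(t)|^2\le CJ$. Thus $L(z(R_0t))\le(1-c)L(z(t))$, and iteration completes the proof. ∎

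Fix $R$ with $CR^{-\gamma_0}<1/2$. Lemmas 3 and 4 imply
$$|\Pi e_n|\le\varrho_n/2\quad\text{for all large }n.\tag{9}$$
Since $\varrho_n\le r_n$, any large $n$ with $r_n=1+|\Pi e_n|$ has $r_n\le2$. Hence $r_\infty=\sup_nr_n<\infty$.

## 4 Convergence Analysis

We first finish the argument of Section 3.2 and then return to head-to-head games.

*Proof of Theorem 3.* By (9), for large $n$,
$$|\Pi e_n|\le\tfrac12\max\Big\{r_\infty n^{-1/5},\ \max_{n/(2R)\le k<n}|\Pi e_k|\Big\}.$$
Choose $\gamma\in(0,1/5]$ with $(2R)^\gamma\le2$. Induction gives $|\Pi e_n|=O(n^{-\gamma})$. The drift terms in (2) are then $O(n^{-1-\gamma})$, and $\sum_k\omega_k$ converges by (4). Hence $\mu_n$ converges. ∎

The next proof uses geometrically weighted order statistics, a device of Hendrickx and Tsitsiklis [17].

*Proof of Theorem 2(i).* By Theorem 1 and (4), the tails $\zeta_k=\sum_{l\ge k}\omega_l$ exist and are $O(k^{-1/4})$. As in (6), the bounded sequence $z_k=e_k+\zeta_k$ satisfies
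$$z_{k+1}=W_kz_k+O(k^{-5/4}).$$
For some path-dependent $\Gamma\ge1$ and all large $k$, the numbers $w_i=a_k/\lambda_k(i)$ lie in $[1/(\Gamma k),\Gamma/k]$. Put $b=1/(2\Gamma^2)$ and
$$U(z)=\sum_{l=1}^db^lz_{[l]},$$
where $z_{[1]}\ge\dots\ge z_{[d]}$ are the ordered coordinates of $z$. The function $U$ is Lipschitz.

Suppose that $i$ meets $j$ in round $k$, with $z_k(i)>z_k(j)$. Along the segment from $z_k$ to $W_kz_k$, parametrized by $[0,1]$, coordinate $i$ stays above coordinate $j$, and $U$ is piecewise affine. On a piece where their ranks are $l<l'$, its slope is
$$|x_k\cdot z_k|\,(-b^lw_i+b^{l'}w_j)\le-\tfrac12b^lw_i\,|x_k\cdot z_k|.$$
If the two coordinates are equal, then $W_kz_k=z_k$. In all cases,
$$U(z_{k+1})\le U(z_k)-c\,|x_k\cdot z_k|/k+O(k^{-5/4}).$$
Thus $\sum_{k\ge1}|x_k\cdot z_k|/k<\infty$. It follows that $\sum_k|z_{k+1}-z_k|<\infty$, so $z_k$ and $e_k$ converge to the same limit. If that limit differed at the ends of an edge of $G$, the first sum would be infinite. ∎

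*Proof of Theorem 2(ii).* Sufficiency follows from (i). Suppose that $G$ is disconnected, let $S$ be a component, and suppose that the rule is a.s. consistent for $\theta=0$. We show that it is not a.s. consistent for $\theta'=\mathbf 1_S$.

Let $\mathbb Q_m$ be the law under which the observations are generated with parameter $0$ before round $m$ and with $\theta'$ from then on. The laws of finitely many observations are equivalent for all parameters, so $\mathbb Q_m\ll\mathbb P_{\theta'}$.

Put $e_n=\mu_n-\theta'$. Under $\mathbb Q_m$, Assumption 2 holds in all rounds and Assumption 1 holds from round $m$ on, with constants independent of $m$. The proof of Lemma 1 thus gives (3), and (4) for sums starting at or after $m$, with probability at least $3/4$ and with $B$ independent of $m$.

By Theorem 1 for parameter $0$, the laws of $r_m$ under $\mathbb Q_m$ are tight. Now apply Lemma 2, the resulting bound $r_n\le2r_m$, and consistency at $0$. For large $m$, with $\mathbb Q_m$-probability at least $1/2$, we have (3) and
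$$\sup_{n\ge m}\|e_n-W_{n-1}\cdots W_me_m\|_\infty\le\tfrac1{10},\qquad\|e_m-(\bar\mu\mathbf 1-\mathbf 1_S)\|_\infty\le\tfrac1{10}$$
for some $\bar\mu\in\mathbb R$.

The vector $W_k\mathbf 1_S-\mathbf 1_S$ is zero unless the match in round $k$ crosses the cut defined by $S$, in which case it is $O(1/k)$. By the definition of $G$, the sum of these norms over $k\ge m$ is at most $1/10$ for large $m$. Telescoping the product gives
$$\|e_n-(\bar\mu\mathbf 1-\mathbf 1_S)\|_\infty\le3/10\qquad(n\ge m).$$
Consistency for $\theta'$ therefore fails with positive $\mathbb Q_m$-probability, and hence with positive $\mathbb P_{\theta'}$-probability. ∎

Because Theorem 1 needs no lower bound on match frequencies, it can be used to establish one.

**Corollary 1.** *In the head-to-head case, fix a connected graph on the players. Suppose that, given the past, each of its edges is selected with probability at least a positive continuous function of $\mu_n$. Then the ratings are a.s. consistent.*

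*Proof.* By Theorem 1, these probabilities are bounded away from zero on almost every path. The martingale strong law gives each edge a positive lower frequency. Each edge then belongs to $G$, and Theorem 2(i) applies. ∎

In particular, TrueSkill is consistent when head-to-head matches are drawn in proportion to its own match quality $(\beta_x/\sigma)\exp(-(x\cdot\mu_n)^2/2\sigma^2)$ [1], where $\sigma^2=\beta_x^2+\sum_ix(i)^2/\lambda_n(i)$.

## 5 Divergence Analysis

When a feature vector is repeated, the algorithm corrects the error along it mainly by moving the least experienced coordinates. Both constructions change, again and again, which coordinates those are.

### 5.1 A Schedule of Team Games That Doubles the Error

Players $1,2$ are the *anchors*. The pairs $(3,4)$ and $(5,6)$ alternate as *leaders* $(i_1,i_2)$ and *followers* $(j_1,j_2)$, with $(3,4)$ leading first. The set $\mathcal X$ consists of the three singles matches within the pairs and the four doubles matches that appear below.

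Fix integers $R\ge2$ and $N\ge1$, and put $N_\ell=NR^{2\ell}$. In an opening phase, the pairs $(1,2)$ and $(3,4)$ each play $R^2N$ singles matches, and $(5,6)$ plays $N$. Cycle $\ell=0,1,\dots$ then has four blocks, after which leaders and followers exchange roles.

| Block | Match | Repetitions |
|---|---|---|
| 1 | $\{j_1,1\}$ against $\{i_1,i_2\}$ | $RN_\ell$ |
| 2 | $\{j_2,2\}$ against $\{i_1,i_2\}$ | $RN_\ell$ |
| 3 | $1$ against $2$ | $R^4N_\ell$ |
| 4 | $j_1$ against $j_2$ | $R^4N_\ell$ |

Every match occurs at least $RN_\ell$ times in cycles $\ell$ and $\ell+1$ together, and cycle $\ell+2$ ends by round $CR^8N_\ell$. So all seven matches have positive lower frequency. By induction, at the start of cycle $\ell$,
$$\nu\in[N_\ell,3N_\ell]\ \text{ for followers},\qquad\nu\in[R^2N_\ell,2R^2N_\ell]\ \text{ for leaders and anchors}.\tag{10}$$

Take $\|\cdot\|=\|\cdot\|_\infty$. Consider a $B$-regular path, and assume that $N\ge\max\{B,4K/c_1\}$. Let $\alpha=\min\{1,a/c_2\}$. In Lemmas 5 and 6, implied constants depend only on $a,K,c_1,c_2$.

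**Lemma 5.** *Suppose that a block of a cycle repeats $x$ in rounds $m,\dots,n-1$, and put $\bar\omega=Br_nN^{-1/4}$. There are $\rho_k\in[0,1]$ such that for $m\le k\le n$ and each participant $i$,*
$$|x\cdot e_k-\rho_k\,x\cdot e_m|\le4\bar\omega,\qquad\rho_n\le\Big(\frac{1+\nu_m(i)}{1+\nu_n(i)}\Big)^\alpha,$$
$$|e_k(i)-e_m(i)|\le C\min\Big\{1,\frac{n-m}{\nu_m(i)}\Big\}|x\cdot e_m|+CR^4\bar\omega.$$

*Proof.* By (2), $x\cdot e_{k+1}=(1-a_ks_k)\,x\cdot e_k+x\cdot\omega_k$, and (3) gives $a_ks_k\le1$. Put $\rho_k=\prod_{l=m}^{k-1}(1-a_ls_l)$. In the solution of this recursion, the noise terms carry monotone weights in $[0,1]$. Abel's inequality and (4) give the first bound. The second follows from $a_ls_l\ge a/(c_2(1+\nu_l(i)))$.

For the third,
$$|e_k(i)-e_m(i)|\le\bar\omega+\sum_{l=m}^{k-1}\frac{a_l}{\lambda_l(i)}\big(\rho_l|x\cdot e_m|+4\bar\omega\big).$$
Here $\sum_l a_l\rho_l/\lambda_l(i)\le\sum_la_ls_l\rho_l\le1$, and $\sum_la_l/\lambda_l(i)\le K(n-m)/(c_1\nu_m(i))\le KR^4/c_1$. ∎

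Let $e$ and $r$ be the error and the running bound at the start of a cycle, and define
$$D=e(i_1)-e(1),\qquad H=\max\{|e(1)-e(2)|,\ |e(i_1)-e(i_2)|\}.$$
Primes denote the same quantities at the start of the next cycle. Put $\epsilon=R^{-\alpha}+R^4BN^{-1/4}$ and $E=\epsilon r'$.

**Lemma 6.** *For a constant $C_0\ge1$,*
$$|D'-2D|\le C_0(H+E),\qquad H'\le C_0E,\qquad r'\le r+|D|+C_0(H+E).\tag{11}$$
*Throughout the cycle, $|e_n(i_1)-e_n(1)-D|\le C_0(H+E)$.*

*Proof.* In every block, $|x\cdot e_m|\le4r'$ and $R^4\bar\omega\le E$. By (10), every block has a participant with $(1+\nu_m(i))/(1+\nu_n(i))\le4/R$. Lemma 5 therefore gives $x\cdot e_n=O(E)$ at the end of each block.

In block $b\in\{1,2\}$, the participating leaders and anchor have $(n-m)/\nu_m\le1/R$, so their errors change by $O(E)$. Put $T_b=e(i_1)+e(i_2)-e(b)$. Up to sign, $x\cdot e_k=e_k(j_b)-T_b+O(E)$ during this block. Hence
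$$e_k(j_b)=\rho_ke(j_b)+(1-\rho_k)T_b+O(E),$$
and the follower ends the block at $T_b+O(E)$. Note that
$$T_b=e(1)+2D+O(H)=e(i_1)+D+O(H).$$

Blocks 3 and 4 begin with $x\cdot e_m=O(H+E)$. Their participants thus move by $O(H+E)$ and finish within $O(E)$ of their partners. The leaders do not move in these blocks. Since $j_1,j_2$ lead the next cycle, all the assertions follow. ∎

*Proof of Theorem 4.* We first show that, for $\Gamma\ge3$ and $\epsilon\le1/(12\Gamma C_0^2)$, the conditions
$$H\le\frac{|D|}{4C_0},\qquad r\le\Gamma|D|\tag{12}$$
pass from one cycle to the next. Since $C_0\epsilon\le1/2$, the last inequality in (11) gives
$$r'\le2(r+|D|+C_0H)\le3\Gamma|D|.$$
Hence $C_0E\le|D|/(4C_0)$ and $C_0(H+E)\le|D|/2$. Using (11) again,
$$|D'|\ge\tfrac32|D|,\qquad H'\le\frac{|D'|}{4C_0},\qquad r'\le(\Gamma+\tfrac32)|D|\le\Gamma|D'|.$$

If (12) holds in cycle $0$, then $|D|\ge1/\Gamma$ there, because $r\ge1$. Throughout cycle $\ell$, two of the errors then differ by at least $(3/2)^\ell/(2\Gamma)$, while $n\le CNR^{2\ell+4}$. This gives the asserted growth for any $0<\gamma<\log(3/2)/(2\log R)$.

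It remains to choose the parameters. Take a compact set containing $\theta$ with probability at least $1-\eta/3$. Proposition 1 and Lemma 1, the latter with failure probability $\eta/3$, fix $a,K,c_1,c_2,B$ uniformly over this set and over all schedules. They therefore fix $\alpha$ and $C_0$.

Realize the opening phase as initial segments of three infinite runs of singles matches. By Theorem 2(i) with $d=2$, the two errors in each run are bounded and converge to a common limit. Let $\bar r$ be one plus the supremum of all six absolute errors. As $N\to\infty$, the values at the start of cycle $0$ satisfy, a.s.,
$$r\le\bar r,\qquad H\to0,\qquad D\to D_\infty=\mu_\infty(3)-\mu_\infty(1)-(\theta(3)-\theta(1)).$$
The limits $\mu_\infty(1),\mu_\infty(3)$ depend only on the noise and on $\theta(1)-\theta(2)$ and $\theta(3)-\theta(4)$. Given these, $\theta(3)-\theta(1)$ has a density. So $D_\infty\ne0$ a.s.

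Choose $\Gamma\ge3$ with $\mathbb P(\bar r<\Gamma|D_\infty|)>1-\eta/3$. This choice involves neither $R$ nor $N$. Next choose $R$, and then $N$, so large that $\epsilon\le1/(12\Gamma C_0^2)$ and (12) holds in cycle $0$ with probability at least $1-\eta/3$. A union bound completes the proof. ∎

### 5.2 Instability of a Periodic Limiting ODE and Proof of Theorem 5

In the setting of Theorem 5, the strong law gives $p_n(x^j)-\bar p_j(\log n)\to0$ a.s., where $\bar p_j$ is the periodic solution of $\dot{\bar p}_j=q_j-\bar p_j$. Condition on a schedule with this property. The precisions are then deterministic and grow linearly, so $s_n\to0$ and $\kappa_n(j)\to1$. Hence
$$\lambda_n(j)/n-P_j(\log n)\to0,\qquad P_j=\exp(-h)\,\bar p_j+\exp(h)\,\bar p_{j-1}.$$
Both rules satisfy the exact recursion
$$e_{n+1}=A_ne_n+b_n\xi_{n+1},\qquad b_n=\frac{\Lambda_n^{-1}x_n}{1+s_n},\qquad A_n=I-b_nx_n^\top.$$

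Let $n_k=\lceil\exp(2\pi k)\rceil$ and $\Phi_k=A_{n_{k+1}-1}\cdots A_{n_k}$. Since $A_n=I+O(1/n)$, the partial products within these windows are uniformly bounded. The passage to the limit in Lemma 3, written in logarithmic time, shows that $\Phi_k\to\Phi$. Here $\Phi$ is the transition matrix over $[0,2\pi]$ of
$$P_j\dot z_j=q_j\big(z_{j+1}-\exp(-h)z_j\big)+q_{j-1}\big(z_{j-1}-\exp(h)z_j\big).\tag{13}$$
For $0\le\delta<1$, the off-diagonal coefficients are positive, so $\Phi$ has positive entries. Write its Perron eigenvalue as $\exp(2\pi\chi(h,\delta))$.

**Lemma 7.** *We have $\chi(0,\delta)=0$ and*
$$\partial_h\chi(0,\delta)=\frac{5\sqrt3}{104}\,\delta^2+O(\delta^3).$$

*Proof.* Equation (13) has a solution $\exp(\chi t)y(t)$ with $y$ positive, $2\pi$-periodic, and $\sum_jy_j(0)=3$. The Perron eigenvalue is simple, so $\chi$ and $y$ are analytic in $(h,\delta)$. At $h=0$ we have $y\equiv\mathbf 1$ and $\chi=0$. By symmetry, $y\equiv\mathbf 1$ also at $\delta=0$.

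Put $v=\partial_hy$ and $\chi_1=\partial_h\chi$ at $h=0$. Differentiating (13) gives
$$P_j(\dot v_j+\chi_1)=q_j(v_{j+1}-v_j+1)+q_{j-1}(v_{j-1}-v_j-1),\tag{14}$$
where now $P_j=\bar p_j+\bar p_{j-1}$. The right sides sum to zero, and $\sum_jP_j=2$. Since $v$ is periodic,
$$4\pi\chi_1=-\sum_j\int_0^{2\pi}\big(P_j-\tfrac23\big)\dot v_j\,dt.\tag{15}$$
Both factors in the integrand are $O(\delta)$, so $\chi_1=O(\delta^2)$.

Let $\vartheta=\exp(2\pi\mathrm i/3)$ and $F_j(t)=\vartheta^j\exp(\mathrm it)$. Then $3q_j=1+\delta\operatorname{Re}F_j$, and
$$P_j-\frac23=\frac\delta3\operatorname{Re}\frac{(1+\bar\vartheta)F_j}{1+\mathrm i}.$$
Write $v=\delta\hat v+O(\delta^2)$. The terms of order $\delta$ in (14) are
$$2\dot{\hat v}_j=\hat v_{j+1}+\hat v_{j-1}-2\hat v_j+\operatorname{Re}\big((1-\bar\vartheta)F_j\big).$$
Up to a constant multiple of $\mathbf 1$, the only periodic solution is
$$\hat v_j=\operatorname{Re}\frac{(1-\bar\vartheta)F_j}{3+2\mathrm i}.$$
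Substitute this in (15), using $\int_0^{2\pi}\operatorname{Re}(w_1F_j)\operatorname{Re}(w_2F_j)\,dt=\pi\operatorname{Re}(w_1\bar w_2)$ and $(1+\bar\vartheta)(1-\vartheta)=-\mathrm i\sqrt3$. We obtain
$$4\chi_1=\delta^2\operatorname{Re}\frac{\mathrm i(1+\bar\vartheta)(1-\vartheta)}{(1+\mathrm i)(3-2\mathrm i)}+O(\delta^3)=\delta^2\operatorname{Re}\frac{\sqrt3}{5+\mathrm i}+O(\delta^3)=\frac{5\sqrt3}{26}\delta^2+O(\delta^3).\qquad∎$$

*Proof of Theorem 5.* By Lemma 7, $\chi(h,\delta)>0$ if $\delta>0$ is small and $h>0$ is small depending on $\delta$. Fix $\rho\in(1,\exp(2\pi\chi))$, and let $y>0$ be a Perron vector of $\Phi$. Then $\Phi_ky\ge\rho y$ coordinatewise for all large $k$.

Each $A_n$ has nonnegative entries, because the two nonzero entries of $x_n$ have opposite signs. Its inverse is $I+\Lambda_n^{-1}x_nx_n^\top=I+O(1/n)$. Let $\psi_0$ be a limit point, as $m\to\infty$, of the unit vectors in the directions $(A_{m-1}\cdots A_0)^\top\mathbf 1$. Define $\psi_n$ by $\psi_n=A_n^\top\psi_{n+1}$. Each $\psi_n$ is a limit of positive multiples of $(A_{m-1}\cdots A_n)^\top\mathbf 1$, and so is nonnegative. For large $k$,
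$$\psi_{n_k}\cdot y=\psi_{n_{k+1}}\cdot\Phi_ky\ge\rho\,\psi_{n_{k+1}}\cdot y.$$
Together with the bound on $A_n^{-1}$, this gives $|\psi_n|=O(n^{-2\gamma})$, where $2\gamma=(\log\rho)/(2\pi)$.

By the recursion for $e_n$,
$$\psi_n\cdot e_n=\psi_0\cdot e_0+\sum_{k<n}(\psi_{k+1}\cdot b_k)\,\xi_{k+1}.$$
Given the schedule, the coefficients are deterministic and square summable. They cannot all vanish. If they did, then $\psi_k=\psi_{k+1}-(\psi_{k+1}\cdot b_k)x_k=\psi_{k+1}$ for all $k$, contradicting $|\psi_0|=1$ and $\psi_n\to0$.

Thus $\psi_n\cdot e_n$ converges a.s. to a nondegenerate Gaussian variable, which is a.s. nonzero. Consequently $\liminf_nn^{-2\gamma}|e_n|>0$ a.s., and the theorem follows. ∎

**Remark 2.**
(a) Noise is not the cause of the divergence. With noiseless responses, $\psi_n\cdot e_n$ is constant, so the estimates diverge whenever $\psi_0\cdot(\mu_0-\theta)\ne0$.

(b) Equation (13) resembles the stochastic pumps of statistical physics [18], where a net current requires both barrier heights and well depths to vary. The sampling probabilities and the precisions play these two roles here. Conditions (a) and (b) of Theorem 3 each hold one of them asymptotically fixed.

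## 6 Discussion

Discarding posterior correlations can destroy both consistency and boundedness, even when the model is correct and every direction receives information at a linear rate. Head-to-head games are protected because the expected update averages the two players' errors. A team game can instead extrapolate them, and changing precisions allow the extrapolation to be repeated indefinitely.

Several questions remain. Theorem 4 gives probability arbitrarily close to one, and we have not proved almost sure divergence for censored responses. The growth exponents in our constructions are small, so the results do not predict rapid failure in practice. For general features, the conditions of Theorem 3 are sufficient, but we do not have a characterization like Theorem 2(ii).

Finally, we have treated static parameters and Gaussian response noise. Variance inflation for drifting skills and logistic likelihoods both fall outside Assumptions 1 and 2, and they require a separate analysis.

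## Appendix: Verification of the Conditions for Rules I–III

We prove Proposition 1. Write $\beta=\beta_{x_n}$. The precisions never decrease, so $s_n\le\bar s=\max_x\sum_ix(i)^2/\lambda_0(i)$.

For Rules II and III, take
$$f_x(u)=u/\beta_x^2,\qquad M_{n+1}=\beta\xi_{n+1}/\sigma_n^2,\qquad\varepsilon_n=u_ns_n/(\beta^2\sigma_n^2).$$
Also $\kappa_{n+1}(i)\in[(\beta^2+\bar s)^{-1},\beta^{-2}]$. Both assumptions follow.

For Rule I, let $v(\alpha,\alpha')$ and $1-w(\alpha,\alpha')$ be the mean and variance of a standard normal variable conditioned on $(\alpha,\alpha')$, where at least one endpoint is finite. Direct differentiation shows that $v$ has a positive partial derivative in each finite endpoint, and that these derivatives sum to $w$. Hence $0<w<1$, and $v$ is $1$-Lipschitz in the maximum norm of its finite endpoints. The conditional variance on $(\alpha,\infty)$ tends to zero as $\alpha\to\infty$, so $w_0=\inf_{\alpha\ge0}w(\alpha,\infty)>0$.

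For an outcome $Y=(y_-,y_+)$, a predictive mean $m$, and a predictive standard deviation $\sigma\ge\beta$, the innovation is
$$g_Y(m,\sigma)=\frac1\sigma\,v\Big(\frac{y_--m}\sigma,\frac{y_+-m}\sigma\Big).$$
Let $w_Y(m,\sigma)$ be the value of $w$ at the same endpoints. The properties of $v$ give
$$|g_Y|\le C(1+|m|),\qquad|g_Y(m,\sigma)-g_Y(m,\beta)|\le C(\sigma^2-\beta^2)(1+|m|),\qquad\partial_mg_Y=-w_Y/\sigma^2.$$

Let $p_Y>0$ be the true probability of $Y$ for the feature vector $x$, and let $p_*$ be the least of these probabilities over all $x$ and $Y$. Define
$$f_x(u)=-\sum_Yp_Y\,g_Y(x\cdot\theta+u,\beta_x),$$
$$M_{n+1}=g_{n+1}-\mathbb E[g_{n+1}\mid\mathcal F_n],\qquad\varepsilon_n=\mathbb E[g_{n+1}\mid\mathcal F_n]+f_{x_n}(u_n).$$
The first two bounds on $g_Y$ give Assumption 1(ii)–(iii). The tower property gives $f_x(0)=-\mathbb E[\xi_{n+1}]/\beta_x=0$.

For every $m$, one of the two unbounded outcome intervals does not contain $m$ in its interior. By symmetry of the normal law, that outcome has $w_Y\ge w_0$. Therefore
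$$p_*w_0\le\sum_Yp_Yw_Y(m,\sigma)\le1\qquad\text{for all }m,\sigma.$$
It follows that $p_*w_0/\beta_x^2\le f_x'\le1/\beta_x^2$, which is Assumption 1(i). The denominator of $\kappa_{n+1}(i)$ lies in $[\beta^2,\beta^2+\bar s]$, so the same bounds give Assumption 2. Finally, $p_*$ is bounded below and $|x\cdot\theta|$ is bounded above on compact sets of $\theta$, which gives the asserted uniformity. ∎
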